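# Completed SGD: Non-Euclidean Stochastic Optimization Below the Cost of Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a general norm, stochastic steepest descent reaches $\|\nabla f(x)\|_*^2\le\varepsilon$ with about $\kappa L\Delta\sigma^2/\varepsilon^2$ gradients, where $\kappa$ is the regularity constant of the dual space. Whether this is optimal has been open. We show that it is not, and identify a different governing quantity. Let $\Lambda$ be the largest squared projection constant of a nearly Euclidean subspace of the dual space. For every norm in every dimension $d\ge64$, and all small $\varepsilon$, every randomized algorithm needs $\Omega(\Lambda L\Delta\sigma^2/\varepsilon^2)$ gradients. We introduce Completed SGD, which adds noise to its own steps. It attains this bound up to powers of $\ln d$ whenever the dual norm is absolute, or is a maximum of boundedly many $\ell_p$ or Schatten norms of linear images. For an explicit norm in this class, $\Lambda$ has order $d^{1/4}$, while $\kappa$ and the cost of estimating a gradient grow at least as $d^{1/2}$. In that norm, finding a stationary point can take fewer samples than estimating a single gradient. The results also give the optimal wall-clock time with heterogeneous workers.

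## 1 Introduction

**Non-Euclidean methods pay for accurate gradients.** Methods such as signSGD and Muon estimate the gradient and then take a steepest-descent step in a chosen norm. Sokolov, Tyurin and Richtárik (2026) analyze minibatch steepest descent in an arbitrary norm, with noise measured in the dual norm. They obtain the oracle complexity
$$\widetilde O\Big(\frac{L\Delta}{\varepsilon}+\frac{\kappa L\Delta\sigma^2}{\varepsilon^2}\Big)\tag{1}$$
and a corresponding wall-clock bound for their parallel method, Rennala NSGD. The bound has a simple reading: there are $L\Delta/\varepsilon$ steps, and each spends $\kappa\sigma^2/\varepsilon$ samples to estimate a gradient.

**Theory gap: lower bounds in a general norm.** Sokolov et al. make no optimality claim for a general norm. Sadiev et al. (2026) list lower bounds in arbitrary norms as open, even for synchronous methods. In the Euclidean and spectral norms, the optimal cost is the number of steps times the cost of gradient estimation. One might expect this product rule to hold in every norm.

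**Our lens: projections onto Euclidean subspaces.** A norm also limits the curvature of the objective. If its unit ball contains many long vectors, a random step can have large norm and still barely raise the expected objective. We show that the cost of noise is tied to the nearly Euclidean subspaces of the dual space, and to how much any linear projection onto them amplifies that noise.

**Problem setup.** We minimize a smooth nonconvex $f$ on $(\mathbb R^d,\|\cdot\|)$ from unbiased stochastic gradients, and ask:

> *Which property of the norm determines the number of stochastic gradients needed to find a stationary point? Must an optimal method pay for estimating gradients?*

**Our contributions.**

**(i) A lower bound for every norm.** The coefficient of $L\Delta\sigma^2/\varepsilon^2$ is at least a constant times $\Lambda$ (Theorem 1). This holds for all randomized algorithms, with light-tailed noise, in a dimension that does not grow with $1/\varepsilon$.

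**(ii) A matching algorithm.** Completed SGD attains $\Lambda$ up to logarithms on a broad class of norms (Theorem 3 and Corollary 4). It does so in wall-clock time as well (Corollary 7).

**(iii) The product rule is false.** The optimal coefficient can be $\widetilde\Theta(d^{1/4})$ when gradient estimation costs $d^{1/2}$. It can be $O(\ln^4d)$ when gradient estimation costs $e^{\sqrt{\ln d}}$ (Theorem 5).

## 2 Related Work

**Stochastic Lower Bounds.** Arjevani et al. (2023) prove the Euclidean lower bound, and Jin (2026) extends it to bounded noise. Hübler et al. (2026) and Zhang and Lin (2026) show that the factor $\kappa$ is necessary for the spectral norm. These tight bounds use a dimension that grows with $1/\varepsilon$. Like Hübler et al., we combine independent copies of one hard function.

**Fixed Dimension.** Zhou, Liu and Suzuki (2026) prove that gradient descent is optimal for exact Euclidean oracles when $d\ge7$; see also Ou and Paudice (2026). Our hard function has the architecture of Zhou et al., a random channel running through nested platforms. We need a version that remains hard under noise, so we give the construction and its analysis in full. Hiding the future of a random path goes back to Aldous (1983).

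**Geometry of Normed Spaces.** The regularity constant is due to Juditsky and Nemirovski (2008). The bound on $\Lambda$ by the type-2 constant is Maurey's (1974) extension theorem, and Lemma 8 is the duality behind it. We also use Milman's (1971) form of Dvoretzky's theorem. Inequality (8) is a version of the projection bound of Lewis (1978).

**Noise and Curvature.** Isotropic perturbations interact with the Hessian only through its trace, a fact used in zeroth-order optimization (Malladi et al., 2023). We add noise to create a similar effect for an arbitrary oracle and norm. The Gaussian smoothing in our analysis is standard (Duchi et al., 2012).

## 3 Oracle Complexity Under Non-Euclidean Norms

Throughout, $C$ and $c$ are positive absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. We write $X=(\mathbb R^d,\|\cdot\|_*)$ for the dual space, $|\cdot|$ for a Euclidean norm, and $\omega$ for a standard Gaussian vector.

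### 3.1 Oracle Model

We use the assumptions of Sokolov et al.

**Assumption 1.** For all $x,y$, $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. Also, $f(0)-\inf f\le\Delta$.

**Assumption 2.** A call at $x$ draws a fresh sample $\xi$ and returns only a vector $g(x,\xi)$, with
$$\mathbb E\,g(x,\xi)=\nabla f(x),\qquad \mathbb E\exp\big(\|g(x,\xi)-\nabla f(x)\|_*^2/\sigma^2\big)\le e.$$

Algorithms may be randomized and know the norm and $L,\Delta,\sigma,\varepsilon$. Let $\mathsf N_\varepsilon$ be the smallest number of calls with which some algorithm outputs $\hat x$ satisfying $\|\nabla f(\hat x)\|_*^2\le\varepsilon$, with probability at least $3/4$, on every instance.

Replacing $f$ by $(L/\varepsilon)f(\sqrt\varepsilon\,x/L)$ reduces the problem to $L=\varepsilon=1$. We use these units in the algorithm and in the appendices.

### 3.2 Norm-Dependent Constants

**Definition.** A linear map $U:\mathbb R^k\to X$ is *Euclidean* if $|a|\le\|Ua\|_*\le2|a|$ for all $a$. Let $\lambda(U)$ be the smallest operator norm of a linear projection of $X$ onto the range of $U$. Set
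$$\Lambda=\Lambda(X)=\sup\{\lambda(U)^2: U\text{ is Euclidean}\}.$$

For a seminorm $\|\cdot\|_Y$, let $\mathsf t(Y)$ and $\mathsf c(Y)$ be its squared Gaussian type-2 and cotype-2 constants. They are the smallest numbers, at least one, such that every finite family satisfies
$$\frac1{\mathsf c(Y)}\sum_i\|v_i\|_Y^2\le\mathbb E\Big\|\sum_i\omega_iv_i\Big\|_Y^2\le\mathsf t(Y)\sum_i\|v_i\|_Y^2.$$
The second-moment inequality in regular spaces gives $\mathsf t(X)\le\kappa$. Together with Lemma 8,
$$1\le\Lambda\le4\,\mathsf t(X)\le4\kappa.$$

Two compact convex sets of matrices will be used:
$$\mathcal S=\operatorname{conv}\{vv^\top:\|v\|_*\le1\},\qquad \mathcal C=\operatorname{conv}\{zz^\top:\|z\|\le1\}.$$
The covariance of the oracle lies in $\sigma^2\mathcal S$. The Hessian $M$ of a 1-smooth function satisfies $\operatorname{tr}(M\Phi)\le1$ for every $\Phi\in\mathcal C$.

By John's theorem, we may choose coordinates in which
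$$\|g\|_*\le|g|\le\sqrt d\,\|g\|_*,\qquad |x|\le\|x\|\le\sqrt d\,|x|.\tag{2}$$
Then $I/d\in\mathcal S$, and $\operatorname{tr}\Phi\le1$ on $\mathcal C$. We use these coordinates except in the examples.

### 3.3 Main Theorem: A Lower Bound for Every Norm

**Theorem 1.** For every norm on $\mathbb R^d$ with $d\ge64$, and every $\varepsilon\le c\min\{L\Delta,\sigma^2/d^9\}$,
$$\mathsf N_\varepsilon\gtrsim\frac{\Lambda L\Delta\sigma^2}{\varepsilon^2}.$$

**Proof idea.** Take a Euclidean subspace onto which every projection has large norm. Some admissible noise then hides vectors of this subspace as well as Gaussian noise of total variance $\Lambda\sigma^2$ would. We split the subspace into blocks of dimension 64 and place an independent hard function on each. The proof is in Appendix C.

## 4 Completed SGD: Optimization Without Gradient Estimation

### 4.1 Key Lemma: A Preconditioner for Every Noise Covariance

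**Lemma 2.** Let $\|\cdot\|_Y\le\|\cdot\|_*$ be a seminorm, and put $K_Y=C\,\mathsf c(Y)^2\Lambda\ln^3(ed)$. For every positive definite $\Sigma\in\mathcal S$, there are a matrix $P$ and a matrix $\Phi\in\mathcal C$ such that
$$g^\top Pg\ge\|g\|_Y^2\quad\text{for all }g,\qquad P\Sigma P^\top\preceq K_Y\Phi.\tag{3}$$

**Proof idea.** By duality, the only obstacle is a Gaussian vector of large norm that is hard to detect in noise of covariance $\Sigma$. Dvoretzky's theorem turns such a vector into a Euclidean subspace with a large projection constant. The proof is in Appendix A.

**Why add noise?** The first inequality in (3) makes $-P\nabla f$ a descent direction. The second does not by itself bound $\operatorname{tr}(MP\Sigma P^\top)$, because the Hessian $M$ can be indefinite. We therefore add Gaussian noise that *completes* the covariance of the step to a multiple of $\Phi$.

### 4.2 Main Theorem: Matching Oracle Complexity

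Suppose that $\|g\|_*=\max\{\|g\|_Y,\|g\|_Z\}$ for two seminorms. Let $K=K_Y+\mathsf t(Z)$. For a large absolute constant $a$, set
$$\eta=\frac1{a^4Kd^{13}},\qquad B=\lceil a(\eta K\sigma^2+d^6)\rceil,\qquad B'=\lceil aK\sigma^2\rceil,\qquad T=\lceil a\Delta/\eta\rceil.$$

**Algorithm: Completed SGD.** Start at $x^0=0$ and make $T$ iterations. At the current point $x$, take a steepest-descent step with probability $\eta$, and a completed step otherwise.

- *Steepest-descent step.* Average $B'$ gradients to get $\bar g$. Choose $w$ with $\langle\bar g,w\rangle=\|\bar g\|_Z$ and $|\langle v,w\rangle|\le\|v\|_Z$ for all $v$. Move to $x-\|\bar g\|_Zw$.
- *Completed step.*
  1. Draw $B$ pairs of gradients $(g_i,g_i')$. Let $\hat\Sigma$ be the Frobenius projection of $\frac1{2B}\sum_i(g_i-g_i')(g_i-g_i')^\top$ onto $\sigma^2\mathcal S$.
  2. Let $(P,\Phi)$ be the pair of least Frobenius norm satisfying (3) for $\Sigma=\frac12(\hat\Sigma/\sigma^2+I/d)$.
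  3. Average $B$ fresh gradients to get $\bar g$. Draw $\zeta\sim\mathcal N\big(0,(2K\sigma^2\Phi-P\hat\Sigma P^\top)/B\big)$.
  4. Move to $x-\eta(P\bar g+\zeta)$.

Output a uniformly random point among $x^0,\dots,x^{T-1}$. The covariance in step 3 is positive semidefinite by (3).

**Theorem 3.** Let $\|\cdot\|_*=\max\{\|\cdot\|_Y,\|\cdot\|_Z\}$ and $\varepsilon\le L\Delta$. Then Completed SGD gives
$$\mathsf N_\varepsilon\lesssim\Big(\mathsf c(Y)^2\Lambda\ln^3(ed)+\mathsf t(Z)\Big)\frac{L\Delta}{\varepsilon}\Big(\frac{\sigma^2}{\varepsilon}+d^{19}\Big).$$

The proof is in Appendix B. We combine the two theorems in the regime
$$d\ge64,\qquad\varepsilon\le c\min\{L\Delta,\sigma^2/d^{19}\}.\tag{4}$$

**Corollary 4.** Suppose that one of the following holds.

(a) $\|g\|_*=\max_{i\le r}\|A_ig\|_{S_{p_i}}$, where $r=O(1)$, each $p_i\in[1,\infty]$, and each $A_i$ maps linearly into matrices of size $d^{O(1)}$.

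(b) The norm is absolute, that is, invariant under sign changes of the coordinates.

Then, under (4), $\mathsf N_\varepsilon$ equals $\Lambda L\Delta\sigma^2/\varepsilon^2$ up to a factor $O(\ln^3d)$ in case (a) and $O(\ln^5d)$ in case (b).

Case (a) includes the $\ell_p$ and Schatten norms, and the maximum of spectral norms over any number of layers. Case (b) includes all mixed row and column norms $\ell_p(\ell_q)$. This corollary and the results of Section 4.3 are proved in Appendix D.

### 4.3 Optimization Can Be Substantially Cheaper Than Estimation

Let $d=4^n$ and $H=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes n}$. This matrix has entries $\pm1$ and satisfies $H^\top H=dI$.

**Theorem 5.** Let $1<p<2$, $\alpha=2/p-1$, and
$$\|g\|_*=\max\{\|g\|_p,\|Hg\|_\infty\}.$$
Then $\kappa\gtrsim d^\alpha$ and $d^{\alpha^2}\lesssim\Lambda\lesssim d^{\alpha^2}+\ln d$. Under (4),
$$d^{\alpha^2}\,\frac{L\Delta\sigma^2}{\varepsilon^2}\lesssim\mathsf N_\varepsilon\lesssim(d^{\alpha^2}+\ln d)\ln^3d\;\frac{L\Delta\sigma^2}{\varepsilon^2}.$$
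In the same regime, estimating $\nabla f(x)$ from calls at $x$, to squared error $\varepsilon$ with probability $3/4$, requires $\Omega(d^\alpha\sigma^2/\varepsilon)$ calls in the worst case.

Take $p=4/3$. If $L\Delta/\varepsilon\ll d^{1/4}/\ln^3d$, the entire optimization uses fewer samples than one gradient estimate. The reason is that the rows of $H$ lie in the primal unit ball. This forces $\operatorname{tr}\nabla^2f\le L$, so isotropic noise in the steps is cheap.

**Table 1.** Orders of the coefficient in (1) and of $\Lambda$. Here $D$ is the length of a vector or the smaller side of a matrix.

| Dual norm | $\kappa$ | $\Lambda$ |
|---|---|---|
| $\ell_p$ or Schatten-$p$, $p\le2$ | $D^{2/p-1}$ | $D^{2/p-1}$ |
| $\ell_p$ or Schatten-$p$, $p\ge2$ | $\min\{p,\ln eD\}$ | $\min\{p,\ln eD\}$ |
| Theorem 5, $\alpha=1/2$ | $\gtrsim d^{1/2}$ | $d^{1/4}$ |
| Theorem 5, $\alpha=1/\sqrt{\ln d}$ | $\gtrsim e^{\sqrt{\ln d}}$ | $\lesssim\ln d$ |

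Squaring the exponent is the largest possible gain over the type-2 constant in any norm, up to a factor of four in the exponent.

**Proposition 6.** For each $\alpha\in(0,1]$ there is $c_\alpha>0$ such that every norm on $\mathbb R^d$ with $\mathsf t(X)\ge d^\alpha$ has $\Lambda\ge c_\alpha d^{\alpha^2/4}$.

### 4.4 Wall-Clock Time Complexity

In the model of Tyurin and Richtárik (2023), there are $N$ workers, and worker $i$ takes time $\tau_i$ per gradient. All other operations are free.

**Corollary 7.** In the setting of Corollary 4, suppose also that $\varepsilon\le\sigma^2/(Nd^{13})$. Up to the same logarithmic factors, the optimal time to succeed with probability $3/4$ is
$$\Big(\sum_{i=1}^N\frac1{\tau_i}\Big)^{-1}\frac{\Lambda L\Delta\sigma^2}{\varepsilon^2}.$$

*Proof.* At most $t\sum_i\tau_i^{-1}$ gradients are finished by time $t$, so Theorem 1 gives the lower bound. Each iteration of Completed SGD uses $b\gtrsim N$ gradients at a single point. The Rennala protocol collects them in time at most $2(b+N)/\sum_i\tau_i^{-1}$ (Tyurin and Richtárik, 2023; Sokolov et al., 2026). ∎

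With its prescribed parameters, Rennala NSGD uses at least $\kappa L\Delta\sigma^2/\varepsilon^2$ gradients. For the norm of Theorem 5 with $p=4/3$, it is therefore slower than optimal by a factor $\widetilde\Omega(d^{1/4})$.

## 5 Conclusion

The cost of stochastic nonconvex optimization is not determined by the regularity constant or by the cost of gradient estimation. The projection constant $\Lambda$ gives a lower bound in every norm, and it is attained up to logarithms on the classes of Corollary 4.

**Limitations.** For an unrestricted norm, we only place the optimal coefficient between $\Lambda$ and $\Lambda\ln^3(ed)+\mathsf t(X)$, up to constants. The results concern the leading term as $\varepsilon\to0$, and the thresholds $d^9$ and $d^{19}$ are not optimized. We count gradients and do not charge for solving (3). The lower bound does not cover oracles that also return function values.

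## A Projection Constants and the Proof of the Key Lemma

For a matrix $A:\mathbb R^n\to X$, write
$$\ell(A)=(\mathbb E\|A\omega\|_*^2)^{1/2},\qquad\|A\|=\max_{|a|\le1}\|Aa\|_*.$$
The functional $\ell$ is a norm, is monotone in $AA^\top$, and satisfies $\|A\|\le\ell(A)\asymp\mathbb E\|A\omega\|_*$. The statements of Lemmas 8 and 9 do not depend on the coordinates.

**Lemma 8.** Let $U$ be Euclidean. For positive definite $\Sigma\in\mathcal S$, put $\Gamma_\Sigma=(U^\top\Sigma^{-1}U)^{-1}$. Then
$$\sup_\Sigma\operatorname{tr}\Gamma_\Sigma\le\lambda(U)^2\le4\sup_\Sigma\operatorname{tr}\Gamma_\Sigma.$$
Moreover, $\Gamma_\Sigma\preceq I$ and $\operatorname{tr}\Gamma_\Sigma\le\ell(U\Gamma_\Sigma^{1/2})^2\le\mathsf t(X)$.

*Proof.* The projections onto the range of $U$ are the maps $UR$ with $RU=I$. The squared norm of $UR$ is between one and four times
$$\max_{\|v\|_*\le1}|Rv|^2=\max_{\Sigma\in\mathcal S}\operatorname{tr}(R\Sigma R^\top).$$
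The minimax theorem exchanges $\inf_R$ and $\max_\Sigma$. Mixing with a small multiple of $I/d$ lets us restrict to $\Sigma\succ0$. For such $\Sigma$, the infimum is $\operatorname{tr}\Gamma_\Sigma$, attained at $R=\Gamma_\Sigma U^\top\Sigma^{-1}$.

The matrix $\Sigma^{-1/2}U\Gamma_\Sigma U^\top\Sigma^{-1/2}$ is an orthogonal projection, so $U\Gamma_\Sigma U^\top\preceq\Sigma$. Hence
$$\operatorname{tr}\Gamma_\Sigma\le\ell(U\Gamma_\Sigma^{1/2})^2\le\ell(\Sigma^{1/2})^2\le\mathsf t(X).$$
For $|a|=1$, the Hahn–Banach theorem gives $z$ with $\|z\|\le1$ and $U^\top z=a$. Thus $a^\top\Gamma_\Sigma a\le z^\top\Sigma z\le1$. ∎

**Lemma 9.** Let $\Sigma\in\mathcal S$ be positive definite.

(a) Every $A$ satisfies $\ell(A)^4\lesssim\Lambda\|A\|^2\operatorname{tr}(A^\top\Sigma^{-1}A)$.

(b) Suppose $Q\succ0$ and $\|g\|_*^2\le g^\top Qg$ for all $g$. Then every $G\succeq0$ satisfies
$$\ell(G^{1/2})^4\lesssim\Lambda\ln^3(ed)\operatorname{tr}(QG\Sigma^{-1}G).$$

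*Proof.* (a) Let $m=\mathbb E\|A\omega\|_*$ and $h=\operatorname{tr}(A^\top\Sigma^{-1}A)$. We use the Gaussian form of Dvoretzky's theorem (Milman, 1971; Pisier, 1989, Chapter 4). If $1\le k\le cm^2/\|A\|^2$, a standard Gaussian $n\times k$ matrix $W$ satisfies, with probability at least $3/4$,
$$\tfrac23m|a|\le\|AWa\|_*\le\tfrac43m|a|\quad\text{for all }a.$$
By Markov's inequality, some such $W$ also has $\operatorname{tr}(W^\top A^\top\Sigma^{-1}AW)\le2kh$. The map $U=3AW/(2m)$ is Euclidean. Lemma 8 and the Cauchy–Schwarz inequality give
$$\Lambda\ge\operatorname{tr}\Gamma_\Sigma\ge\frac{k^2}{\operatorname{tr}(U^\top\Sigma^{-1}U)}\gtrsim\frac{km^2}{h}.$$
The largest admissible $k$ proves (a).

If no $k$ is admissible, then $\ell(A)\lesssim\|A\|$. Since $z^\top\Sigma z\le\|z\|^2$, we have $\|g\|_*^2\le g^\top\Sigma^{-1}g$, so $\|A\|^2\le h$. Now (a) follows from $\Lambda\ge1$.

(b) Let $\ell=\ell(G^{1/2})>0$, $B=G^{1/2}QG^{1/2}$ and $D=G^{1/2}\Sigma^{-1}G^{1/2}$. Put $J=\lceil\log_24d\rceil$ and $b_j=2^j\ell^2/(4d)$. Define spectral projections of $B$ as follows: $\Pi_-$ for $[0,b_0)$, $\Pi_j$ for $[b_j,2b_j)$ when $0\le j<J$, and $\Pi_J$ for $[b_J,\infty)$.

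We have $\ell(G^{1/2}\Pi_-)^2\le\operatorname{tr}(B\Pi_-)\le\ell^2/4$. Also $\|G^{1/2}\Pi_j\|^2\le2b_j$ for every $j$. For $j<J$ this follows from the assumption on $Q$, and for $j=J$ from $\|G^{1/2}\|^2\le\ell^2\le b_J$. The triangle inequality, Hölder's inequality and (a) give
$$(\ell/2)^4\le(J+1)^3\sum_{j=0}^J\ell(G^{1/2}\Pi_j)^4\lesssim\Lambda J^3\sum_{j=0}^Jb_j\operatorname{tr}(D\Pi_j)\le\Lambda J^3\operatorname{tr}(BD).$$
Finally, $\operatorname{tr}(BD)=\operatorname{tr}(QG\Sigma^{-1}G)$. ∎

**Proof of Lemma 2.** Put $K_0=K_Y/3$, and define
$$\mathcal P=\{P:g^\top Pg\ge\|g\|_Y^2\ \ \forall g\},\qquad\mathcal M=\{M\succeq0:z^\top Mz\le\|z\|^2\ \ \forall z\}.$$

*Step 1: one quadratic form.* Fix a positive definite $M\in\mathcal M$. Then $Q=M^{-1}$ satisfies the assumption of Lemma 9(b). Let $\mathcal B$ be the compact ellipsoid $\{P:\operatorname{tr}(MP\Sigma P^\top)\le K_0\}$. For any finite family $(g_i)$, with $G=\sum_ig_ig_i^\top$, Lemma 9(b) gives
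$$\max_{P\in\mathcal B}\sum_ig_i^\top Pg_i=\sqrt{K_0\operatorname{tr}(QG\Sigma^{-1}G)}\ge\mathsf c(Y)\,\ell(G^{1/2})^2\ge\sum_i\|g_i\|_Y^2.$$
Rescaling the $g_i$ gives the same inequality with arbitrary nonnegative weights. By the minimax theorem, a single $P\in\mathcal B$ satisfies $g_i^\top Pg_i\ge\|g_i\|_Y^2$ for every $i$. By compactness, $\mathcal B$ meets $\mathcal P$.

*Step 2: all quadratic forms.* By (2), $I\in\mathcal M$. Applying Step 1 to $(M+I)/2$ gives $\inf_{\mathcal P}\operatorname{tr}(MP\Sigma P^\top)\le2K_0$ for every $M\in\mathcal M$. This trace is convex in $P$ and linear in $M$, and $\mathcal M$ is compact. The minimax theorem yields one $P\in\mathcal P$ with $\operatorname{tr}(MP\Sigma P^\top)\le K_Y$ for all $M\in\mathcal M$.

*Step 3: the target covariance.* Suppose that $P\Sigma P^\top/K_Y$ is outside the closed convex set $\{\Phi-R:\Phi\in\mathcal C,\ R\succeq0\}$. A separating symmetric matrix $M$ is nonzero and positive semidefinite. Scale it so that $\max_{\mathcal C}\operatorname{tr}(M\Phi)=1$. Then $M\in\mathcal M$ and $\operatorname{tr}(MP\Sigma P^\top)>K_Y$, which contradicts Step 2. ∎

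## B Analysis of Completed SGD

**Proof of Theorem 3.** Constants hidden in Steps 1–3 do not depend on $a$.

*Step 1: a smoothed potential.* Let $\tilde f(x)=\mathbb Ef(x+\delta\omega)$, with $\delta=1/(ad^{5/2}\sqrt K)$. This function is 1-smooth, and $|\tilde f-f|\le\delta^2d^2/2\le1$. By (2), $\nabla f$ is $d$-Lipschitz in the Euclidean norm. Hence the error $e=\nabla\tilde f-\nabla f$ satisfies
$$|e|\le d^{3/2}\delta=\frac1{ad\sqrt K}.$$
Every Hessian $M$ of $\tilde f$ has Euclidean operator norm at most $d$, and satisfies $\operatorname{tr}(M\Phi)\le1$ on $\mathcal C$. The identity $\nabla^2\tilde f(x)=\delta^{-1}\mathbb E[\nabla f(x+\delta\omega)\omega^\top]$ shows that the Hessian is $(d/\delta)$-Lipschitz.

Fix the current point $x$. Write $g=\nabla f(x)$, and let $x^+$ be the next point.

*Step 2: a completed step.* The true noise covariance $\Sigma_x$ lies in $\sigma^2\mathcal S$, and the fourth Euclidean moment of the noise is $O(d^2\sigma^4)$. Projection onto $\sigma^2\mathcal S$ does not increase the distance to $\Sigma_x$. Therefore
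$$\mathbb E\|\hat\Sigma-\Sigma_x\|_F\lesssim d\sigma^2/\sqrt B.$$
By (3), $PP^\top\preceq2dK\Phi$. Thus $\|P\|_F^2\le2dK$ and $|Pg|\le d\sqrt{2K}\|g\|_*$.

Write $x^+=y+u$, where $y=x-\eta Pg$ and $u=-\eta(P(\bar g-g)+\zeta)$. Smoothness and (3) give
$$\begin{aligned}\tilde f(y)&\le\tilde f(x)-\eta\|g\|_Y^2+\eta|e||Pg|+\tfrac12\eta^2d|Pg|^2\\&\le\tilde f(x)-\eta\|g\|_Y^2+O(\eta/a)(1+\|g\|_*^2).\end{aligned}$$

Given $\hat\Sigma$, the point $y$ is fixed and $u$ has mean zero. Its covariance is
$$\frac{\eta^2}B\Big(2K\sigma^2\Phi+P(\Sigma_x-\hat\Sigma)P^\top\Big).$$
Expand $\tilde f(y+u)$ around $y$. The linear term has mean zero. The quadratic term has mean at most
$$\frac{\eta^2}B\Big(K\sigma^2+d^2K\,\mathbb E\|\Sigma_x-\hat\Sigma\|_F\Big)\lesssim\frac{\eta^2K\sigma^2}B\Big(1+\frac{d^3}{\sqrt B}\Big)\lesssim\frac\eta a.$$
For the remainder, $\mathbb E|\bar g-g|^4\lesssim(d\sigma^2/B)^2$ and $\mathbb E|\zeta|^4\lesssim(K\sigma^2/B)^2$. Hence
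$$\mathbb E|u|^3\lesssim(\eta^2d^2K\sigma^2/B)^{3/2}\le d^3\eta^{3/2}.$$
The mean remainder is thus $O(d^4\eta^{3/2}/\delta)=O(\eta/a)$. Altogether,
$$\mathbb E\tilde f(x^+)\le\tilde f(x)-\eta\|g\|_Y^2+O(\eta/a)(1+\|g\|_*^2).$$

*Step 3: a steepest-descent step.* Let $b=\|\bar g-g\|_Z+|e|$. Symmetrization and the definition of $\mathsf t(Z)$ give
$$\mathbb Eb^2\lesssim\mathsf t(Z)\sigma^2/B'+a^{-2}\lesssim1/a.$$
Since $\|w\|\le1$,
$$\tilde f(x^+)-\tilde f(x)\le-\tfrac12\|\bar g\|_Z^2+b\|\bar g\|_Z\le-\tfrac14\|\bar g\|_Z^2+b^2\le-\tfrac18\|g\|_Z^2+\tfrac54b^2.$$

*Step 4: summation.* Combine Steps 2 and 3 with weights $1-\eta$ and $\eta$. For large $a$,
$$\mathbb E\tilde f(x^+)\le\tilde f(x)-\tfrac\eta{16}\|g\|_*^2+O(\eta/a).$$
Sum over the iterations and use $\Delta\ge1$. The output satisfies $\mathbb E\|\nabla f(\hat x)\|_*^2=O(1/a)$, so it fails with probability at most $1/8$ for a suitable absolute $a$.

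The expected number of calls is at most $T(3B+\eta B')\lesssim K\Delta(\sigma^2+d^{19})$. Aborting at eight times this bound adds at most $1/8$ to the failure probability. ∎

## C Proof of the Lower Bound

### C.1 A Hard Function in Dimension 64

**Lemma 10.** For every $T\ge C$, there is a random smooth $F:\mathbb R^{64}\to\mathbb R$ with Euclidean Hessian norm at most $C$, with $F(0)-\inf F\le CT$, and with the following property.

Let $s\ge1$. Suppose each query $q$ determines a point $w(q)\in\mathbb R^{64}$ and is answered by a draw from $\mathsf Q(q,\nabla F(w(q)))$. Suppose the kernel $\mathsf Q$ does not depend on $F$, and
$$\mathrm{KL}\big(\mathsf Q(q,g)\,\|\,\mathsf Q(q,g')\big)\le|g-g'|^2/s^2\quad\text{whenever }|g|,|g'|\le\sqrt s.\tag{5}$$
Then an algorithm making at most $cTs^2$ queries outputs a point with $|\nabla F|<1/2$ with probability at most $1/4$.

*Proof.* Write points as $(t,x)\in\mathbb R\times\mathbb R^{63}$, and call $t$ the time. Fix a smooth nondecreasing $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'\le2$. Let $r_j=r_0^{(9/8)^j}$ for $j\ge-1$, where $r_0$ is a large absolute constant.

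*Step 1: a tree of time intervals.* A node of level 0, or leaf, is a half-open interval of length $D_0=r_2$. A node of level $j\ge1$ consists, in order, of four phases, then $k_j=\lceil r_{j+2}/D_{j-1}\rceil$ children of level $j-1$, then two more phases. Each phase has length $r_{j+1}$. Its total length $D_j$ satisfies, for large $r_0$,
$$r_{j+2}\le D_j\le2r_{j+2},\qquad D_{j+1}+3\le r_{j-1}^2\quad(j\ge0),\qquad\sum_{j\ge1}\Big(\frac1{k_j}+\frac{6r_{j+1}}{D_j}\Big)\le\frac1{100}.\tag{6}$$

Let $J$ be maximal with $100D_J\le T$. The root has $\min\{k_{J+1},\lfloor T/D_J\rfloor\}\ge100$ children of level $J$, and no phases. These children fill an interval $[0,S)$ with $T/200\le S\le\min\{T,D_{J+1}\}$.

Let $t_I$ be the start of node $I$, and set $a_I=t_I-t_{\mathrm{parent}(I)}$. The root starts at time $0$ and has center $0$. A node $I$ of level $j$ has center $c_I=c_{\mathrm{parent}(I)}+\xi_I$. The offsets $\xi_I$ are independent and uniform in the ball of radius $r_{j+1}/4$. All descendants of $I$ have centers within $r_j/2$ of $c_I$.

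We now define a position $\gamma(t)$, a radius $\rho(t)$ and switches $u_I(t)$. For $t\le0$ they equal $0$, $r_{J-1}$ and $0$. Each phase changes one of them, interpolating with $\phi$, while the others stay constant. In a node $I$ of level $j\ge1$, the phases are:

1. $\gamma$ moves to $c_I$.
2. $\rho$ goes from $r_{j-1}$ to $r_j$.
3. $u_I$ goes from $0$ to $1$.
4. $\rho$ goes from $r_j$ to $r_{j-2}$. The children of $I$ follow.
5. $\rho$ goes from $r_{j-2}$ to $r_{j-1}$.
6. $u_I$ goes from $1$ to $0$.

A leaf consists of phase 1 alone, and its switch stays zero. Nothing changes after time $S$. Only $\gamma$ is random. We have $|\gamma'|+|\rho'|\le2$ and $|\gamma''|+|\rho''|\lesssim1/\rho$. Also, $|\gamma-c_I|\le r_j/2$ from phase 2 of $I$ until its end.

*Step 2: the function.* Put $\nu(x)=\sqrt{1+|x|^2}$, and define
$$\beta(t)=\int_0^t(2\phi(v+1)-1)\,dv,\qquad\theta(t)=\int_{-\infty}^t\phi(v+2)\phi(S+1-v)\,dv,\qquad\psi(y)=\int_y^\infty(1-\phi(v))\,dv.$$
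For a node $I$ of level $j$, let $\chi_I(x)=\phi(2-|x-c_I|/r_j)$. Let $\chi(t,x)=\phi(2-|x-\gamma|/\rho)$ and $h=\theta-\sum_Ia_Iu_I$. Set
$$F(t,x)=20\beta(t)+\nu(x)-3\psi\big(\nu(x-\gamma)-3\rho\big)-40\Big(h\chi+\sum_Ia_Iu_I\chi_I\Big).$$
We call the $\psi$ term the cone, $h\chi$ the well, and $a_Iu_I\chi_I$ the platform of $I$. The cone and the well vanish when $|x-\gamma|\ge4\rho$.

*Step 3: smoothness and initial gap.* On $[0,S]$ we have $t\le\theta(t)\le t+2$. During a phase of a node $I$ of level $j$,
$$h=\theta-t_{\mathrm{parent}(I)}-a_Iu_I\in[0,D_{j+1}+2].$$
In phases 4 and 5 we have the stronger bound $h\le D_j+2$. Outside $[0,S]$ we have $0\le h\le S+3$. So (6) gives $0\le h\le\rho^2$ at all times. It also gives $a_I\le r_{j-1}^2$, and hence $|h'|\lesssim\rho$ and $|h''|\lesssim1$.

The first and second derivatives of $\chi$ are $O(1/\rho)$ and $O(1/\rho^2)$. Thus the well has gradient $O(\rho)$ and Hessian $O(1)$. Likewise, a platform of level $j$ has gradient $O(r_j)$ and Hessian $O(1)$. The other terms have bounded gradient and Hessian.

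At any time, the active platforms are nested, their shells $\{r_j\le|x-c_I|\le2r_j\}$ are disjoint, and at most one switch is changing. So $F$ has Hessian $O(1)$. The last bracket in $F$ lies in $[0,S+3]$, and $\rho\le S$. Hence $F(0)-\inf F\lesssim T$.

*Step 4: small gradients occur only near $\gamma(S)$.* Let $t\ge0$ and $z=x-\gamma(t)$. There are three cases.

- Suppose $\nu(z)>3\rho$. The well vanishes here, and so does any platform whose switch is increasing. The cone has time derivative at most $18$ in absolute value. Hence $\partial_tF\ge20-18$.
- Suppose $|z|\ge1$ and $\nu(z)\le3\rho$. The function $\chi$ and all active $\chi_I$ are nonincreasing along rays from $\gamma(t)$. So the derivative of $F$ in direction $z/|z|$ is at least $3/\sqrt2-1>1$.
- Suppose $|z|\le1$ and $t\le S$. The last bracket equals $\theta$ near this point, and $\theta'=1$. Hence $\partial_tF\le20+18-40$.

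For $t\le0$, the radial derivative is at least $1/\sqrt2$ when $|x|\ge1$. When $|x|\le1$, we have $\partial_tF=20\beta'-40\theta'\le-20$. Therefore $|\nabla F(t,x)|<1/2$ implies $|x-\gamma(S)|\le1$.

*Step 5: the future is hidden.* Fix a leaf $I_0$, with ancestors $I_1\subset\dots\subset I_J$, and let $I_{J+1}=\mathbb R$ stand for the root. Call $I_0$ *good* if none of $I_0,\dots,I_J$ is a last child. Assume that $I_0$ is good. Let $\mathcal F$ be generated by the offsets of the nodes that start no later than $I_0$.

Define an $\mathcal F$-measurable vector field $G$ as follows. Before the end of $I_0$, let $G=\nabla F$. From then on, let $G$ be the gradient of
$$20\beta+\nu-40\sum_{j=1}^Ja_{I_j}u_{I_j}\chi_{I_j}.$$
We claim that for every fixed $(t,x)$ with $t\in I_{j+1}\setminus I_j$,
$$\mathbb P(\nabla F\ne G\mid\mathcal F)\lesssim r_j^{-7},\qquad\text{and}\qquad|\nabla F|+|G|\lesssim r_{j+1}\ \text{ if }\nabla F\ne G.\tag{7}$$

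Only times after $I_j$ matter. The terms omitted from $G$ are the cone, the well and some platforms of level at most $j$. All of them vanish outside the ball of radius $4r_j$ around $\gamma(t)$. Inside that ball, platforms of level above $j+1$ are locally constant. Step 3 now gives the second claim.

The first claim is trivial for $j=0$, since $r_0$ is an absolute constant. Let $j\ge1$.

Suppose $t$ is not in phase 1 of a level-$j$ node. Then $\gamma(t)$ contains, with coefficient one, the offset of a later sibling of $I_j$. This is the current sibling, or the last one if all have ended. That offset is independent of $\mathcal F$ and of all other offsets. So the probability is at most $(16r_j/r_{j+1})^{63}$.

Suppose $t$ is in phase 1 of a later sibling $I$. The omitted terms then vanish outside radius $4r_{j-1}$ around $\gamma(t)$. The point $\gamma(t)$ is a fixed convex combination of $c_I$ and the final position of the preceding sibling. It therefore contains, with coefficient at least $1/2$, either $\xi_I$ or the offset of the last child of that preceding sibling. Both are independent of $\mathcal F$, because $I_0$ is good. So the probability is at most $(32r_{j-1}/r_j)^{63}=32^{63}r_j^{-7}$. This proves (7).

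*Step 6: comparison with a reference run.* Fix the algorithm's seed and a small absolute constant $c_0$. Suppose the algorithm makes $n\le c_0Ss^2/40$ queries. For $1\le j\le J+1$, allow a budget of $b_j=c_02^jD_js^2$ queries with time in $I_j$. The last budget is never exceeded.

Call a query *admissible* if no budget has been exceeded up to and including it. Call it *informative* if $\nabla F\ne G$ at its point. Call it *large* if it is informative and $\max\{|\nabla F|,|G|\}>\sqrt s$.

In the reference run, answer every query using $G$ in place of $\nabla F$. Given $\mathcal F$, this run is independent of the remaining offsets. By (7) and $D_{j+1}r_{j+1}^4\le2r_j^6$,
$$\Xi:=\frac1{s^2}\,\mathbb E_{\rm ref}\sum_{\substack{\text{admissible,}\\\text{informative}}}(1+|\nabla F|+|G|)^4\lesssim c_0\sum_{j\ge0}2^jD_{j+1}r_{j+1}^4r_j^{-7}\lesssim c_0.$$

Stop both the real and the reference run just before answering the first query that is inadmissible or large. Compare the two joint laws of the offsets and the stopped transcript. By (5) and the chain rule, the KL divergence of the reference law from the real law is at most $\Xi$.

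Let $\mathcal E$ be the event that the run stops at an admissible large query, or finishes without stopping and outputs $(t,x)$ with $|x-\gamma(S)|\le1$. In the reference run, the first alternative has probability at most $\Xi$. The second has probability at most $(4/r_{J+1})^{63}$, because $\gamma(S)$ contains the offset of the root's last child.

By Step 4, a successful real run that respects all budgets lies in $\mathcal E$. Pinsker's inequality bounds its probability by
$$\Xi+(4/r_1)^{63}+\sqrt\Xi\le1/20.$$

*Step 7: a random leaf.* Choose $I_0$ uniformly and independently of the real run. By (6), it fails to be good with probability at most $1/50$. For $j\le J$, the node $I_j$ is uniform among at least $S/(2D_j)$ disjoint intervals. By Markov's inequality, some budget is exceeded with probability at most
$$\sum_{j\ge1}\frac{2nD_j}{Sb_j}\le\frac1{20}.$$
The total success probability is below $1/4$. ∎

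### C.2 Proof of Theorem 1

*Step 1: blocks.* We find a matrix $U=[U_1,\dots,U_k]$, whose blocks have 64 columns each, a matrix $\Sigma\in\mathcal S$, and numbers $\mu_j\in(0,1]$ such that
$$|a|\le\|Ua\|_*\le8|a|,\qquad\Sigma\succeq\frac I{2d},\qquad U_j^\top\Sigma^{-1}U_j\preceq\frac I{\mu_j},\qquad\mu:=\sum_j\mu_j\gtrsim\Lambda.$$

Suppose first that $\Lambda\ge1024$. Lemma 8 gives a Euclidean $U$ and $\Sigma'\in\mathcal S$ with $\operatorname{tr}\Gamma_{\Sigma'}\ge\Lambda/8$. Rotate the domain of $U$ so that $\Gamma_{\Sigma'}$ is diagonal with decreasing entries. These entries are at most one. Group the coordinates into consecutive blocks of 64, and discard an incomplete last block. Let $\mu_j$ be half the smallest entry in block $j$, and put $\Sigma=\frac12(\Sigma'+I/d)$. Then $128\mu\ge\operatorname{tr}\Gamma_{\Sigma'}-64\ge\Lambda/16$.

If $\Lambda<1024$, John's theorem on any 64-dimensional subspace gives a single block $U$. Take $\Sigma=\frac12(2^{-12}UU^\top+I/d)$ and $\mu_1=2^{-13}$.

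*Step 2: the objective.* Let $F_j$ be independent copies of the function in Lemma 10, and put $w_j=\mu_j/\mu$. For a small absolute constant $b$, define
$$f(x)=\frac4b\sum_jw_jF_j\Big(\frac{b\,U_j^\top x}{\sqrt{w_j}}\Big).$$
Write $g_j$ for the gradient of $F_j$ at its argument. Then
$$\nabla f(x)=4\sum_j\sqrt{w_j}\,U_jg_j,\qquad\|\nabla f(x)\|_*^2\ge16\sum_jw_j|g_j|^2.$$
Since $|U^\top x|\le8\|x\|$, the function $f$ is $256Cb$-smooth. Choose $b$ to make this constant one. Then choose $T\asymp\Delta$ to make the initial gap at most $\Delta$.

*Step 3: the oracle.* Write $\Sigma=\sum_ip_iv_iv_i^\top$, where $(p_i)$ is a probability vector and $\|v_i\|_*\le1$. Put $s^2=\mu\sigma^2/128\ge1$, and let
$$v=4\sum_{j:\,|g_j|\le\sqrt s}\sqrt{w_j}\,U_jg_j.$$
The oracle draws $i\sim p$ and a scalar $\omega\sim\mathcal N(0,1)$, and returns
$$\nabla f(x)-v+\big(v_i^\top\Sigma^{-1}v+\sigma\omega/4\big)v_i.$$

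This is unbiased. We have $\|v\|_*\le32\sqrt s$, and (2) gives $|v_i^\top\Sigma^{-1}v|\le2d^2\|v\|_*$. Since $\mu\le d$ and $\sigma^2\ge Cd^9$, the noise has norm at most
$$96d^2\sqrt s+\sigma|\omega|/4\le\sigma(1+|\omega|)/4.$$
Assumption 2 follows from $\mathbb E\,e^{(1+|\omega|)^2/16}\le e^{1/8}(3/4)^{-1/2}\le e$.

*Step 4: each block is hard.* Fix $j$ and condition on all the other functions. Replace $g_j$ by $g_j'$, where both have length at most $\sqrt s$. This leaves $\nabla f-v$ unchanged and replaces $v$ by some $v'$. Even if the index $i$ is revealed, the KL divergence between the two answers is at most
$$\frac8{\sigma^2}\sum_ip_i\big(v_i^\top\Sigma^{-1}(v-v')\big)^2=\frac8{\sigma^2}(v-v')^\top\Sigma^{-1}(v-v')\le\frac{|g_j-g_j'|^2}{s^2}.$$
So Lemma 10 applies. After at most $cTs^2$ calls, the output has $|g_j|<1/2$ with probability at most $1/4$.

If $\|\nabla f(\hat x)\|_*^2\le1$, the blocks with $|g_j|<1/2$ have total weight at least $3/4$. By Markov's inequality, this has probability at most $1/3$. Hence $\mathsf N_\varepsilon\ge cTs^2\gtrsim\Lambda\Delta\sigma^2$. ∎

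## D Examples and Sharp Bounds on $\Lambda$

Passing to a subspace cannot increase $\Lambda$, because projections restrict to subspaces.

### D.1 $\ell_p$ and Schatten-$p$ Spaces

Suppose a norm on $\mathbb R^k$ is within a factor of two of $\|\cdot\|_p$, where $p\le2$. Apply Lemma 9(a) with $A=I$ and $\Sigma=I/(4k)$. Here $\ell(A)^2\asymp k^{2/p}$ and $\|A\|^2\asymp k^{2/p-1}$, so
$$\Lambda\gtrsim k^{2/p-1}.$$

For $p>2$, let $k=\lfloor\min\{p,\log_2D\}\rfloor$. The map $a\mapsto2^{-k/p}(\langle a,\epsilon\rangle)_{\epsilon\in\{\pm1\}^k}$ embeds $\ell_1^k$ in $\ell_p^D$ with distortion at most two. Hence $\Lambda\gtrsim k$.

Schatten spaces contain $\ell_p^D$ as the diagonal matrices. Combining these bounds with $\Lambda\le4\kappa$ and the values of $\kappa$ in Sokolov et al. (2026) gives the first two rows of Table 1.

### D.2 Proof of Corollary 4

(a) Let $Y$ be the maximum of the terms with $p_i\le2$, and $Z$ the maximum of the others. Schatten classes with $p\le2$ have uniformly bounded cotype-2 constants (Tomczak-Jaegermann, 1974). Those with $p\ge2$ have $\mathsf t\le\kappa=O(\ln d)$. So $\mathsf c(Y)=O(1)$ and $\mathsf t(Z)=O(\ln d)$. Apply Theorems 1 and 3.

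(b) We show that $\mathsf t(X)\lesssim\Lambda\ln^5(ed)$. Theorem 1 and Theorem 3 with $Y=0$ then finish the proof.

Let $u$ be the maximum of $\|\sum_iv_i\|_*^2$ over disjointly supported families with $\sum_i\|v_i\|_*^2=1$. Work in the span of an extremal family, with its nonzero members as the basis. Apply Lemma 9(b) with $\Sigma=G=I$ and $Q=u\operatorname{diag}(\|v_i\|_*^2)$. Since $\ell(I)^2\ge2u/\pi$ and $\operatorname{tr}Q=u$, we obtain $u\lesssim\Lambda\ln^3(ed)$.

Now take any $v_1,\dots,v_n$ with $\sum_i\|v_i\|_*^2\le1$. By Carathéodory's theorem in $\mathcal S$, we may assume $n\le2d^2$ without changing the law of $\sum_i\omega_iv_i$. Operations on vectors below are coordinatewise. Put $y=(\sum_iv_i^2)^{1/2}$. The bound on a maximum of $d$ Gaussians gives
$$\mathbb E\Big\|\sum_i\omega_iv_i\Big\|_*^2\lesssim\ln(ed)\,\|y\|_*^2.$$

Let $\varphi_i\in[1,\sqrt{2n}]$ be independent, with $\mathbb P(\varphi_i\ge t)=t^{-2}$ on this interval. In each coordinate, $\sum_i\mathbb P(\varphi_i|v_i|\ge y)\ge1/2$. Hence $\mathbb E\max_i\varphi_i|v_i|\ge y/3$. This maximum is a sum of disjoint vectors, the $i$-th dominated by $\varphi_i|v_i|$. By Jensen's inequality,
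$$\|y\|_*^2\le9u\,\mathbb E\varphi_1^2\lesssim u\ln(ed).\qquad∎$$

### D.3 Proof of Theorem 5

*Step 1: regularity.* We have $\|e_i\|_*=1$ and $\mathbb E\|\omega\|_p^2\gtrsim d^{2/p}$. Hence $\kappa\ge\mathsf t(X)\gtrsim d^\alpha$.

*Step 2: Euclidean subspaces are small.* Let $U:\mathbb R^k\to X$ be Euclidean. Each row of $HU$ has length at most two, so $\|U\|_F^2=\|HU\|_F^2/d\le4$. Using $\|g\|_p^2\le d^\alpha\|g\|_2^2$,
$$k\le\mathbb E\|U\omega\|_p^2+\mathbb E\|HU\omega\|_\infty^2\lesssim d^\alpha+\ln d.$$

*Step 3: the upper bound on $\Lambda$.* Take $\Sigma$ and $\Gamma=\Gamma_\Sigma$ as in Lemma 8. Write $\Sigma=AA^\top$, where the columns of $A$ satisfy $\sum_i\|a_i\|_*^2\le1$. The matrix $\Pi=A^\top\Sigma^{-1}U\Gamma U^\top\Sigma^{-1}A$ is an orthogonal projection of rank $k$, and $A\Pi A^\top=U\Gamma U^\top$. Therefore
$$\operatorname{tr}\Gamma\le\mathbb E\|A\Pi\omega\|_p^2+\mathbb E\|HA\Pi\omega\|_\infty^2.$$
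The rows of $HA$ have length at most one, so the second term is $O(\ln d)$.

For the first term, we claim that every matrix $A$ satisfies
$$\Big(\sum_r|(A\Pi)_{r\cdot}|^p\Big)^{1/p}\le k^{\alpha/2}\Big(\sum_i\|a_i\|_p^2\Big)^{1/2}.\tag{8}$$
For $p=2$ this is immediate. For $p=1$, the left side is at most $\sum_i\|a_i\|_1|\Pi e_i|$, and $\sum_i|\Pi e_i|^2=k$. Both endpoint bounds hold for complex $A$. The Riesz–Thorin theorem for mixed norms (Benedek and Panzone, 1961), applied to $A\mapsto A\Pi$, gives (8).

By Minkowski's inequality, the left side of (8) bounds $(\mathbb E\|A\Pi\omega\|_p^2)^{1/2}$. Thus $\operatorname{tr}\Gamma\lesssim k^\alpha+\ln d$. Step 2 and Lemma 8 give $\Lambda\lesssim d^{\alpha^2}+\ln d$.

*Step 4: the lower bound on $\Lambda$.* Let $k$ be the largest power of four not exceeding $d^\alpha$, and put $b=d/k$. For $a\in\mathbb R^k$, let $g=b^{-1/p}a\otimes\mathbf 1_b$. Then $\|g\|_p=\|a\|_p$. Factor $H=H_k\otimes H_b$, and note that $H_b\mathbf 1_b=\sqrt b\,\mathbf 1_b$. This gives
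$$\|Hg\|_\infty\le b^{-\alpha/2}\|a\|_1\le(k/d^\alpha)^{1/2}\|a\|_p\le\|a\|_p.$$
So $X$ contains $\ell_p^k$ isometrically, and Appendix D.1 gives $\Lambda\gtrsim d^{\alpha^2}$. The bounds on $\mathsf N_\varepsilon$ follow from Corollary 4(a).

*Step 5: gradient estimation.* Let the unknown gradient $g$ be uniform on $\{\pm4d^{-1/p}\}^d$. Let the oracle return $(dg_i+\sigma\omega/4)e_i$ for a uniform index $i$. Under (4), this satisfies Assumption 2.

Flipping one sign of $g$ changes the law of $n$ answers by KL divergence $512\,nd^{-\alpha}/\sigma^2$. If $n\le cd^\alpha\sigma^2$, Pinsker's inequality shows that any estimator gets each sign wrong with probability at least $0.49$. An estimate with error at most one gets at most $d/4$ signs wrong. Success with probability $3/4$ would therefore make the expected fraction of wrong signs at most $7/16$, a contradiction. ∎

### D.4 Proof of Proposition 6

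Choose $p$ with $2/p-1=\alpha/2$, and let $q>2$ be its conjugate exponent. In dimension $d$, the Gaussian type-2 constant is attained up to an absolute factor on $d$ vectors (Tomczak-Jaegermann, 1979). So there are $v_1,\dots,v_d$ with
$$\sum_i\|v_i\|_*^2=1,\qquad\mathbb E\Big\|\sum_i\omega_iv_i\Big\|_*\gtrsim d^{\alpha/2}.$$
Hölder's inequality gives $(\sum_i\|v_i\|_*^p)^{1/p}\le d^{\alpha/4}$.

Let $\mathrm{ST}_p$ be the best constant in $\mathbb E\|\sum_i\theta_iy_i\|_*\le\mathrm{ST}_p(\sum_i\|y_i\|_*^p)^{1/p}$, where the $\theta_i$ are independent standard symmetric $p$-stable variables. These variables are Gaussian scale mixtures, so Jensen's inequality gives $\mathrm{ST}_p\ge c_\alpha d^{\alpha/4}$.

Pisier (1983) proves that $X$ contains a 2-isomorphic copy of $\ell_p^k$ whenever $k\le c_p\mathrm{ST}_p^{\,q}$. Since $k=1$ is always possible, we may take $k\ge c_\alpha d^{\alpha/2}$. Appendix D.1 now gives $\Lambda\gtrsim k^{\alpha/2}\ge c_\alpha d^{\alpha^2/4}$, after adjusting $c_\alpha$. ∎
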